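\documentclass[reqno,a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ep}{\varepsilon}
\newcommand{\bb}{\bar\beta}
\newcommand{\ubar}{\bar u}
\newcommand{\tu}{\widetilde u}
\newcommand{\ts}{\widetilde s}
\newcommand{\tx}{\widetilde x}
\newcommand{\tz}{\widetilde z}
\newcommand{\tY}{\widetilde Y}
\newcommand{\be}{\mathbf{e}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\EE}{\mathcal{E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Critical exponents for small-time uniqueness]
{Critical exponents for small-time uniqueness\\ in the optimal control of compartmental epidemics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{49K15, 49K40, 92D30}
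\keywords{Optimal control, compartmental epidemics, uniqueness, critical exponent}

\begin{document}

\begin{abstract}
We study the optimal control of the transmission rates in an epidemic with $n$ infected classes, all initially present and all fed, directly or not, by the first one. The running cost is a function $\nu(t,x)$ of the infected densities plus a sum of powers of the controls, with largest exponent $q$. Freddi proved that the optimal control is unique on short horizons if $1<q\le2$ and $\nu$ has a Lipschitz gradient in $x$. We show that the bound $2$ cannot be raised. For every $q>2$ there is such a cost with infinitely many optimal controls on every horizon, and there is a smooth cost, linear in $x$, for which uniqueness fails along a sequence of horizons tending to zero. We then find the exact range of exponents when $\nu$ is nondecreasing in $x$ and has H\"older regularity $k\ge2$. The range is $q\le\min\{k,3\}$, and it is unrestricted if $\nu$ is also convex. For the SIR model with a time-independent nondecreasing cost, it is unrestricted if the control starts before the epidemic peak, and it is $q\le k+1$ if the control starts after the peak.
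\end{abstract}

\maketitle

\section{Introduction}

Optimal control problems for compartmental epidemics are usually not convex, because the incidence is nonlinear. Uniqueness of their solutions is therefore most often obtained on a short time horizon, by estimating the difference of two solutions of the optimality system. This was done by Fister, Lenhart and McNally \cite{FLM} for an HIV model and by Gaff and Schaefer \cite{GS} for vaccination and treatment, with costs that are quadratic in the control. A recent refinement for bilinear systems is in \cite{ED}.

Freddi \cite{F} went beyond quadratic costs. He considered the system
\begin{equation}\label{state}
\begin{cases}
\dot s=-s\,(\bb-u)\cdot x+\rho r\\
\dot x=s\,(\bb-u)\cdot x\;e_1+Mx\\
\dot r=\sigma\cdot x-\rho r,
\end{cases}
\end{equation}
in which $s$ and $r$ are the susceptible and recovered densities, $x\in\R^n$ collects the infected classes, and the control $u$ lowers the transmission rates $\bb$. The SIR, SIRS and SEIR models are special cases. The functional to be minimized is
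\begin{equation}\label{cost}
J_{\nu,T}(u)=\int_0^T\Big(\nu(t,x)+\sum_{i=1}^nC_iu_i^{q_i}\Big)dt .
\end{equation}
By \cite[Theorem 5.2]{F}, the minimizer is unique for small $T$ provided that $\nu$ is $C^1$, its gradient in $x$ is Lipschitz in $x$, and all exponents lie in $(1,2]$. The last condition makes the minimizer of the Hamiltonian a Lipschitz function of the costate. It could be just a feature of the method, since a larger exponent still gives a strictly convex cost. To our knowledge it has been neither relaxed nor shown to be necessary.

In this paper we determine how large the exponents can be. Let $q$ be the largest one, and let $k\in[2,\infty]$ be the H\"older regularity of $\nu$ in $x$, so that $k=2$ is the hypothesis of \cite{F}. We fix any model \eqref{state} in which $s(0)$ and all $x_i(0)$ are positive and every infected class can be reached from the first one. Then small-time uniqueness holds for all costs in one of the classes below \emph{if and only if} $q$ is in the corresponding range. Monotonicity and convexity refer to the variable $x$.

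\begin{center}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{lll}
model & cost $\nu$ & range\\ \hline
any & arbitrary & $q\le2$\\
any & convex, or linear & $q\le2$\\
any with $\dot x_1(0)\ne0$ for $u=0$ & time-independent & $q\le2$\\
any & nondecreasing & $q\le\min\{k,3\}$\\
any & nondecreasing, convex & all $q>1$\\
SIR, before the peak & nondecreasing, time-independent & all $q>1$\\
SIR, after the peak & nondecreasing, time-independent & $q\le k+1$
\end{tabular}
\end{center}

\noindent When $q>k$ the failure is complete: a single nondecreasing cost has infinitely many optimal controls on \emph{every} horizon. In particular this happens under the regularity assumption of \cite{F} as soon as $q>2$.

The thresholds come from a comparison of orders. Where the control vanishes, displacing the state by $\delta$ costs about $\delta^q$. A smooth function with zero slope can return a gain of order $\delta^2$, but only of order $\delta^3$ if it is monotone. A time-independent nondecreasing cost, met at the end of a decreasing trajectory, can return $\delta^k$ during a time of order $\delta$. In the uniqueness proofs we use monotonicity to show that the nonconvex terms degenerate at least as fast as the convexity of $u^q$. In the counterexamples we produce exact ties between global minimizers at infinitely many scales.

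Several earlier works are related to the counterexamples. Pighin \cite{P} and Christof and Hafemeyer \cite{CH} obtained multiple minimizers in tracking problems by moving the target, and we also find ties by a continuity argument. In their results the cost is chosen for one fixed problem, whereas here one cost must serve for arbitrarily short horizons. For mean field games, Bardi and Fischer \cite{BF} proved short-time uniqueness for $C^{1,1}$ Hamiltonians and found multiple equilibria on every horizon for a nondifferentiable one. For $q>2$ our minimized Hamiltonian is $C^{1,1/(q-1)}$ in the costate, between these two cases. That a concave quadratic term beats a power $p>2$ where a solution is flat is known from the $p$-Laplacian; see del Pino, Elgueta and Man\'asevich \cite{dPEM}. This idea underlies Theorem \ref{th2}.

Sections \ref{sprob} and \ref{sopt} contain the setting and the basic estimates. Uniqueness is proved in Section \ref{suni}, and the counterexamples are built in Section \ref{snon}.

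\section{The optimal control problem}\label{sprob}

As in \cite{F}, the matrix $M$ is lower triangular with nonnegative off-diagonal entries, $\rho\in[0,1]$, $\bb,\sigma\in[0,1]^n$, and $\sum_iM_{ij}+\sigma_j+\mu_j=0$ for every $j$, where $\mu\in[0,1]^n$ is the vector of death rates. The initial values $s_0,x_0,r_0$ are nonnegative, with total mass at most $1$. We assume throughout that
\begin{equation}\label{standing}
\begin{gathered}
s_0>0,\qquad x_{0i}>0\ \text{ for every } i,\\
\text{for every $j\ge2$ there is $i<j$ with } M_{ji}>0 .
\end{gathered}
\end{equation}
The second line is needed only for Theorem \ref{th2}(1).

A \emph{control} is a measurable function with values in $K=\prod_i[0,\ubar_i]$, where $0\le\ubar_i\le\bb_i$ and $\ubar\neq0$. We allow $\ubar_i=0$ in order to include latent classes. Given $C_i>0$ and $q_i>1$, we put
$$
L(u):=\sum_iC_iu_i^{q_i},\qquad q:=\max\{q_i:\ubar_i>0\},
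$$
and we fix an index $i_*$ with $\ubar_{i_*}>0$ and $q_{i_*}=q$.

For $2\le k<\infty$, let $l$ be the largest integer strictly less than $k$. We denote by $\CC^k$ the Banach space of bounded $C^1$ functions $\nu$ on $[0,\infty)\times[0,1]^n$ with bounded first derivatives, such that $\nu(t,\cdot)$ is bounded in $C^{l,k-l}([0,1]^n)$ uniformly in $t$. Thus $\CC^2$ means a Lipschitz gradient in $x$. We denote by $\CC^\infty$ the Fr\'echet space of functions that are smooth in $(t,x)$ with all derivatives bounded. A cost is \emph{nondecreasing} if it is so in each $x_i$. We do not ask that $\nu\ge0$, since this can be arranged by adding a constant.

By \cite[Theorems 2.1 and 3.1]{F}, each control $u$ has a unique trajectory $z^u=(s^u,x^u,r^u)$, which is nonnegative with total mass at most $1$, and $J_{\nu,T}$ has a minimizer. The set of controls on $[0,T]$ is sequentially weakly* compact, weak* convergence of controls implies uniform convergence of states, and $\int L(u)$ is weakly* lower semicontinuous. Hence the following holds.
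\begin{equation}\label{closed}
\parbox{0.82\textwidth}{If $\nu_m\to\nu$ uniformly and $u_m$ minimizes $J_{\nu_m,T}$, then every weak* limit point of $(u_m)$ minimizes $J_{\nu,T}$.}
\end{equation}
We say that $\nu$ has \emph{property} (U) if $J_{\nu,T}$ has exactly one minimizer for every sufficiently small $T>0$.

Let us write \eqref{state} as
$$
\dot z=Az+F(z,u)\,\be,\qquad F(z,u):=s\,(\bb-u)\cdot x,\qquad \be:=(-1,e_1,0),
$$
where $Az=(\rho r,Mx,\sigma\cdot x-\rho r)$. The uncontrolled trajectory is $z^0$, and $|\cdot|$ is the $\ell^1$ norm. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that do not depend on the controls, nor, until Section \ref{snon}, on $T\le1$. In Section \ref{suni} they may depend on $\nu$.

Since $\dot s\ge-s$ and $\dot x_i\ge M_{ii}x_i$, there is $d>0$ such that $s$ and all $x_i$ stay in $[d,1-d]$ for $t\le1$, whatever the control. Put $\kappa(t):=e^{tM}e_1$. The matrix $M+aI$ has nonnegative entries for large $a$, so $e^{at}\kappa_j(t)$ is nonnegative and nondecreasing. Therefore
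\begin{equation}\label{kappa}
0\le\kappa_j(t)\lesssim\kappa_j(t')\lesssim1\qquad\text{for }0\le t\le t'\le1 .
\end{equation}

When two controls $u,\tu$ with states $z,\tz$ are compared, we use the notation
\begin{gather*}
w:=|\tu-u|,\qquad W(t):=\int_0^tw,\qquad \xi:=\tx-x,\\
R:=(\ts-s)\,(\bb-u)\cdot\xi-(\tu-u)\cdot(\ts\,\tx-sx).
\end{gather*}
Expanding the product gives
\begin{equation}\label{dF}
F(\tz,\tu)-F(z,u)=\nabla_zF(z,u)\cdot(\tz-z)-s\,x\cdot(\tu-u)+R .
\end{equation}

\begin{lemma}\label{lstate}
On $[0,1]$ we have
\begin{equation}\label{est}
|\tz-z|\lesssim W,\qquad |R|\lesssim W^2+wW,\qquad
|\xi_j(t)|\lesssim\int_0^t\kappa_j(t-\tau)w(\tau)\,d\tau .
\end{equation}
Moreover there are $c_0>0$ and $T_0\in(0,1]$ such that, for every control $u$ and $t\le T_0$,
\begin{equation}\label{push}
c_0\int_0^t|u|\le x_1^0(t)-x_1^u(t)\le2\int_0^t|u|,\qquad s^u(t)-s^0(t)\ge c_0\int_0^t|u| .
\end{equation}
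\end{lemma}

\begin{proof}
Gronwall's lemma gives the first bound, and the second follows. By variation of constants, $|\xi_j(t)|\lesssim\int_0^t\kappa_j(t-\tau)(w+W)(\tau)\,d\tau$. By \eqref{kappa} we have $\kappa_j(t-\tau)W(\tau)\lesssim\int_0^\tau\kappa_j(t-\tau')w(\tau')\,d\tau'$, which gives the third bound.

Now compare $u$ with the zero control. By \eqref{dF}, the derivatives of $x_1^0-x_1^u$ and of $s^u-s^0$ both have the form $s^0x^0\cdot u+O(\int_0^t|u|)$. Since $d^2|u|\le s^0x^0\cdot u\le|u|$, we get \eqref{push} with $c_0=d^2/2$.
\end{proof}

\section{Optimality conditions}\label{sopt}

Given a control $u$ and a bounded function $g:[0,T]\to\R^n$, let $p=(p_s,p_x,p_r)$ solve
\begin{equation}\label{adj}
-\dot p=A^{\top}p+\eta\,\nabla_zF(z,u)+(0,g,0),\qquad p(T)=0,\qquad \eta:=p\cdot\be=p_{x_1}-p_s .
\end{equation}
When $g(t)=\nabla_x\nu(t,x(t))$, we call $\eta$ the \emph{price} of $\nu$ along $u$. The control $u$ is an \emph{extremal} if, for almost every $t$, the value $u(t)$ minimizes $L(\cdot)-\eta s\,x\cdot(\cdot)$ on $K$. This means that
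\begin{equation}\label{feedback}
u_i=\min\Big\{\ubar_i,\Big(\frac{\eta^+sx_i}{q_iC_i}\Big)^{1/(q_i-1)}\Big\},\qquad i=1,\dots,n .
\end{equation}
By Pontryagin's principle every optimal control is an extremal \cite[Sections 4 and 5]{F}.

Variation of constants in \eqref{adj} gives the scalar equation
\begin{equation}\label{volterra}
\eta(t)=h(t)+\int_t^TP(t,\tau)\eta(\tau)\,d\tau,\qquad h(t):=\int_t^Tg(\tau)\cdot\kappa(\tau-t)\,d\tau,
\end{equation}
with the bounded kernel $P(t,\tau)=\nabla_zF(z(\tau),u(\tau))\cdot e^{(\tau-t)A}\be$.

\begin{lemma}\label{lprice}
We have $|\eta(t)|\lesssim\int_t^T|g|$. After decreasing $T_0$, independently of $u$ and $g$, the following holds: if $T\le T_0$ and all components of $g$ are nonnegative, then
$$
h/2\le\eta\le2h,\qquad\text{and}\qquad \eta(\tau)\lesssim\eta(t)\quad\text{for }t\le\tau .
$$
\end{lemma}

\begin{proof}
The first claim is Gronwall's lemma. If $g\ge0$, then \eqref{kappa} gives $0\le h(\tau)\lesssim h(t)$ for $t\le\tau$. Taking the supremum over $[t,T]$ in \eqref{volterra}, we find $\sup_{[t,T]}|\eta|\lesssim h(t)$ for small $T$. Hence $|\eta-h|\lesssim Th$, and both claims follow.
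\end{proof}

\begin{lemma}\label{lgap}
Let $u$ be an extremal for $\nu$, with price $\eta$, and let $\tu$ be any control. Then
\begin{equation}\label{identity}
J_{\nu,T}(\tu)-J_{\nu,T}(u)=\int_0^T(G+D+\eta R)\,dt,
\end{equation}
where
$$
G:=L(\tu)-L(u)-\eta s\,x\cdot(\tu-u),\qquad D:=\nu(t,\tx)-\nu(t,x)-\nabla_x\nu(t,x)\cdot\xi .
$$
If $q\le2$, then $G\gtrsim w^2$. If $q>2$ and $|\eta|\le1$, then
\begin{equation}\label{gap}
G\gtrsim w^q+|\eta|^\alpha w^2+\eta^-w,\qquad\text{where }\ \alpha:=\frac{q-2}{q-1}\in(0,1).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{dF} and \eqref{adj},
$$
\frac{d}{dt}\,p\cdot(\tz-z)=-g\cdot\xi+\eta\big(R-s\,x\cdot(\tu-u)\big).
$$
The left-hand side has zero integral, which gives \eqref{identity}.

The first order condition for the minimality of $u(t)$ in $K$ gives
$$
G\ge\sum_iC_i\big(\tu_i^{\,q_i}-u_i^{q_i}-q_iu_i^{q_i-1}(\tu_i-u_i)\big).
$$
Only indices with $\ubar_i>0$ contribute. By Taylor's formula, the $i$-th term is $\gtrsim(\tu_i-u_i)^2$ if $q_i\le2$, and $\gtrsim\max\{u_i,\tu_i\}^{q_i-2}(\tu_i-u_i)^2$ if $q_i>2$. This settles the case $q\le2$.

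Let $q>2$. Where $0<\eta\le1$ and $q_i>2$, formula \eqref{feedback} gives $u_i^{q_i-2}\gtrsim\eta^{(q_i-2)/(q_i-1)}\ge\eta^\alpha$. Since also $|\tu_i-u_i|\le\max\{u_i,\tu_i\}\le1$, we get \eqref{gap}. Where $\eta\le0$ we have $u=0$, so $G\gtrsim w^q+|\eta|w$. We conclude by Young's inequality, because $|\eta|^\alpha w^2=(|\eta|w)^\alpha(w^q)^{1-\alpha}$.
\end{proof}

\begin{remark}
For $\nu=x_1$ and $T\le T_0$, Lemma \ref{lprice} gives $\eta\asymp T-t$. Hence $u_{i_*}\asymp(T-t)^{1/(q-1)}$ for every optimal control. The Lipschitz continuity stated in \cite[Proposition 5.1]{F} thus requires $q\le2$ in general. We do not use it.
\end{remark}

\section{Uniqueness for a nondecreasing cost}\label{suni}

\subsection{The general model}
The first case of the next theorem is \cite[Theorem 5.2]{F}. We include it because it follows at once from the same identity.

\begin{theorem}\label{thuni}
Let $\nu\in\CC^k$ with $2\le k\le\infty$, and assume one of the following:
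\begin{enumerate}
\item $q\le2$;
\item $\nu$ is nondecreasing and convex in $x$;
\item $\nu$ is nondecreasing and $q\le\min\{k,3\}$.
\end{enumerate}
Then, for small $T$, every extremal $u$ and every control $\tu$ satisfy
$$
J_{\nu,T}(\tu)-J_{\nu,T}(u)\gtrsim\int_0^T|\tu-u|^{\max\{q,2\}}dt .
$$
In particular $\nu$ has property {\rm(U)}.
\end{theorem}

\begin{proof}
If $q\le2$, then $\int(|D|+|\eta R|)\lesssim\int(W^2+wW)\lesssim T\int w^2$, and Lemma \ref{lgap} gives the claim.

Let now $q>2$ and let $\nu$ be nondecreasing. For small $T$ we have $0\le\eta\le1$. Put
$$
E:=\int_0^T(w^q+\eta^\alpha w^2)\,dt,
$$
so that $\int G\gtrsim E$. It suffices to show that $\int\eta|R|\lesssim TE$ and $\int D^-\lesssim TE$.

By Lemma \ref{lprice},
$$
\eta(t)^{1/2}W(t)\lesssim\int_0^t\eta^{1/2}w\le\Big(T\int_0^T\eta w^2\Big)^{1/2}.
$$
Together with \eqref{est}, this gives $\int\eta|R|\lesssim T\int\eta w^2\le TE$. In case (2) we have $D\ge0$, and the proof is complete.

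In case (3) we have $\nu\in\CC^q$ with $2<q\le3$. We use the argument of Glaeser's inequality \cite{G}. Write $g_j=\partial_j\nu(t,x(t))$. For $0<\ell\le d$,
$$
0\le\partial_j\nu(t,x\pm\ell e_i)\le g_j\pm\ell\,\partial_{ij}\nu(t,x)+O(\ell^{q-1}),
$$
so that $|\partial_{ij}\nu(t,x)|\lesssim g_j/\ell+\ell^{q-2}$. Take for $\ell$ a small fixed multiple of $g_j^{1/(q-1)}$, or let $\ell\to0$ if $g_j=0$. This gives $|\partial_{ij}\nu|\lesssim g_j^\alpha$, and then $|\partial_{ij}\nu|\lesssim(g_ig_j)^{\alpha/2}$ by the symmetry of the Hessian. Taylor's formula now yields
$$
|D|\lesssim\sum_jg_j^\alpha\xi_j^2+W^q .
$$
We have $\int W^q\le T^q\int w^q$. For the other terms we use \eqref{est}, the Cauchy--Schwarz inequality and Fubini's theorem:
$$
\int_0^Tg_j^\alpha\xi_j^2\,dt\lesssim T\int_0^Tw(\tau)^2\int_\tau^Tg_j(t)^\alpha\kappa_j(t-\tau)^2\,dt\,d\tau .
$$
Since $\kappa_j^2\lesssim\kappa_j^\alpha$, H\"older's inequality shows that the inner integral is $\lesssim h(\tau)^\alpha\lesssim\eta(\tau)^\alpha$. Hence $\int|D|\lesssim TE$.
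\end{proof}

\subsection{The SIR model with a time-independent cost}
Here $n=1$, $\rho=0$ and $M=-\gamma<0$, and we drop the index $1$. Since $\dot x^0(0)=(\bb s_0-\gamma)x_0$, the initial time precedes the uncontrolled peak if $\bb s_0>\gamma$, and follows it if $\bb s_0<\gamma$. We shall use the conservation of the Hamiltonian, which was employed in \cite{KS} and \cite[Section 6]{F} to find the sign of $\eta$.

\begin{theorem}\label{thsir}
In the SIR model, let $\nu=\nu(x)\in\CC^k$ be nondecreasing, with $2\le k\le\infty$. Then $\nu$ has property {\rm(U)} in each of the following cases:
\begin{enumerate}
\item $\bb s_0>\gamma$ and $q>1$ is arbitrary;
\item $\bb s_0<\gamma$ and $q\le k+1$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $k<\infty$ and, by Theorem \ref{thuni}, that $q>2$. Put $\theta:=1/(q-1)\in(0,1)$, and let $\varsigma=\pm1$ be the sign of $\bb s_0-\gamma$.

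\emph{Step 1: the infected density as independent variable.}
Let $u$ be optimal and put $\psi:=\eta sx$. Then $0\le\psi\lesssim T$. For small $T$ the control is therefore small and equals $(\psi/(qC))^\theta$, and
$$
V:=\varsigma\dot x=\varsigma x\big((\bb-u)s-\gamma\big)\asymp1 .
$$
We regard all quantities as functions of $y:=\varsigma(x-x_0)\in[0,Y]$, where $Y\asymp T$. The function $N(y):=\varsigma\nu(x_0+\varsigma y)$ is nondecreasing. By Lemma \ref{lprice},
\begin{equation}\label{psiom}
\psi(y)\asymp\omega(y):=N(Y)-N(y).
\end{equation}
Here $p_r=0$, and the Hamiltonian $\nu(x)+Cu^q+\eta F-\gamma xp_x$ is constant, equal to $\nu(x(T))$. Since $p_x=\eta+p_s$ and $Cu^q=\psi u/q$, this reads
\begin{equation}\label{energy}
\Phi(s,\psi):=\varsigma\psi\Big(\bb-\frac\gamma s-\frac{q-1}{q}\,u\Big)=\omega+\varsigma\gamma xp_s .
\end{equation}
The adjoint equation for $p_s$ gives
$$
p_s(y)=\int_y^Y\Gamma(y',s,\psi)\,dy',\qquad \Gamma:=\frac{\psi(\bb-u)}{sV}.
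$$
In $\Phi$ and $\Gamma$ the letter $u$ stands for $(\psi/(qC))^\theta$, so that $\psi\,\partial_\psi u=\theta u$. For $s$ near $s_0$ and small $y,\psi\ge0$ we thus have
\begin{equation}\label{partials}
\partial_\psi\Phi=\varsigma\Big(\bb-\frac{\gamma}{s}-u\Big)\asymp1,\qquad|\partial_\psi\Gamma|\lesssim1,\qquad|\partial_s\Phi|+|\partial_s\Gamma|+|\Gamma|\lesssim\psi .
\end{equation}

\emph{Step 2: comparison of two optimal controls.}
Let $\tu$ be another optimal control, labelled so that $\tY\ge Y$. We compare the two solutions at equal values of $y\in[0,Y]$. Put
$$
\Delta:=N(\tY)-N(Y)\ge0,\qquad f:=\widetilde\psi-\psi,\qquad S:=\int_0^Y|\tu-u|\,dy .
$$
Then $\widetilde\omega=\omega+\Delta$ on $[0,Y]$, and $\widetilde\psi\lesssim\Delta$ on $[Y,\tY]$. Since $ds/dy$ is a Lipschitz function of $(s,u)$, we also have $|\ts-s|\lesssim S$.

Subtract the two identities \eqref{energy}, changing first $s$ and then $\psi$. By \eqref{psiom}, \eqref{partials} and the monotonicity of $\omega$, there is a function $a\asymp1$ such that
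$$
|a(y)f(y)-\Delta|\lesssim T\Delta+\omega(y)S+\int_y^Y|f| .
$$
Taking the supremum over $[y,Y]$ gives $\sup_{[y,Y]}|f|\lesssim\Delta+\omega(y)S$. Hence $|af-\Delta|\lesssim T\Delta+\omega S$, and for small $T$ we get
$$
f^-\lesssim\omega S,\qquad f^+\lesssim\Delta+\omega S .
$$
We transfer these bounds to the controls. Where $f<0$ we have $u-\tu\le u|f|/\psi\lesssim S$. Where $f\ge0$, the increment $(\psi+f)^\theta-\psi^\theta$ is nonincreasing in $\psi$, and it is increasing, concave and subadditive in $f$. Using \eqref{psiom} we obtain
$$
(\tu-u)^-\lesssim S,\qquad(\tu-u)^+\lesssim(\omega+\Delta)^\theta-\omega^\theta+S .
$$
After integration, for small $T$,
\begin{equation}\label{SI}
\int_0^Y(\tu-u)^-dy\lesssim TS,\qquad S\lesssim I:=\int_0^Y\big((\omega+\Delta)^\theta-\omega^\theta\big)dy .
\end{equation}
Both trajectories have duration $T$, that is, $\int_0^{\tY}dy/\widetilde V=\int_0^Ydy/V$. Therefore
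\begin{equation}\label{time}
\int_Y^{\tY}\frac{dy}{\widetilde V}+\varsigma\int_0^Y\frac{sx}{V\widetilde V}\,(\tu-u)\,dy=O(TS).
\end{equation}
It is enough to prove that $\tY=Y$ and $S=0$. Indeed, controls, states and speeds then agree as functions of $y$, hence also as functions of time.

\emph{Step 3: before the peak.}
If $\varsigma=1$, then \eqref{time} and the first bound in \eqref{SI} give $(\tY-Y)+S\lesssim TS$. Both terms vanish for small $T$.

\emph{Step 4: after the peak.}
If $\varsigma=-1$, we only get $\tY-Y\lesssim S\lesssim I$. We finish by showing that
\begin{equation}\label{Ibound}
I\lesssim T^\theta(\tY-Y).
\end{equation}
Fix $y<Y\le Z\le\tY$, and suppose that $\Omega:=N(Z)-N(y)>0$. Let $0<\ell\le Z-y$. By monotonicity, $|N-N(Z)|\le\Omega$ on $[Z-\ell,Z]$. The Taylor polynomial of $N-N(Z)$ at $Z$, of the largest degree less than $k$, is thus $O(\Omega+\ell^k)$ on this interval. Rescaling, and using the equivalence of norms on polynomials of bounded degree, we get $\ell N'(Z)\lesssim\Omega+\ell^k$. The choice $\ell=\min\{Z-y,\Omega^{1/k}\}$ gives the Landau--Kolmogorov type bound
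$$
N'(Z)\lesssim\frac{\Omega}{Z-y}+\Omega^{1-1/k}.
$$
Now $\Omega\lesssim Z-y$, and the assumption $q\le k+1$ says that $\theta\ge1/k$. Hence, wherever $\Omega>0$,
$$
\frac{\partial}{\partial Z}\,\Omega^\theta\lesssim\frac{\Omega^\theta}{Z-y}+\Omega^{\theta-1/k}\lesssim(Y-y)^{\theta-1}.
$$
The function $\Omega$ is continuous and nondecreasing in $Z$. Integrating over $Z\in[Y,\tY]$, we find
$$
(\omega(y)+\Delta)^\theta-\omega(y)^\theta\lesssim(Y-y)^{\theta-1}(\tY-Y).
$$
A further integration in $y$ gives \eqref{Ibound}.
\end{proof}

\section{Loss of uniqueness above the critical exponents}\label{snon}

\subsection{Infinitely many solutions on every horizon}

\begin{theorem}\label{thall}
Let $2\le k<q$.
\begin{enumerate}
\item There is a nondecreasing cost $\nu\in\CC^k$ such that $J_{\nu,T}$ has infinitely many minimizers for every $T>0$.
\item If $\dot x_j^0(0)\ne0$ for some $j\ge2$, there is a time-independent cost $\nu\in\CC^k$ such that $J_{\nu,T}$ has infinitely many minimizers for every sufficiently small $T>0$.
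\end{enumerate}
\end{theorem}

\begin{proof}
We use a clock $\mathsf t$. In case (1) it is $\mathsf t=t$. In case (2) it is $\mathsf t=\mathsf t(x_j)$, the local inverse of $t\mapsto x_j^0(t)$. The control does not appear in the equation for $x_j$, so along any trajectory $|\mathsf t-t|\lesssim t\int_0^t|u|$. By \eqref{push} there is $T_1\le T_0$ such that, in both cases, for all controls and $t\le T_1$,
\begin{equation}\label{clock}
\frac t2\le\mathsf t\le2t,\qquad \frac{c_0}2\int_0^t|u|\le x_1^0(\mathsf t)-x_1^u(t)\le3\int_0^t|u| .
\end{equation}
Put $T_m:=8^{1-m}T_1$, take nonzero smooth functions $\chi_m\ge0$ supported in $(T_m/4,T_m/2)$, and define
$$
\varphi_m:=-\ep_m\,\chi_m(\mathsf t)\,\big[(x_1^0(\mathsf t)-x_1-\delta_m)^+\big]^k\le0,
$$
extended by zero where $\mathsf t$ is not defined. On $[0,T_1]$ this function vanishes along $z^0$, and along any trajectory it vanishes for $t\notin(T_{m+1},T_m)$. In case (1) it is nondecreasing. Choose $\ep_m>0$ so that $\|\varphi_m\|_{\CC^k}\le2^{-m}$ for all $\delta_m\in(0,1)$.

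For small $\delta_m$, consider the constant control $4\delta_m(c_0T_{m+1})^{-1}e_{i_*}$. By \eqref{clock} it gives $x_1^0(\mathsf t)-x_1\ge2\delta_m$ on $[T_{m+1},T_m]$. So it gains at least a positive multiple of $\delta_m^k$, while it costs a multiple of $\delta_m^q$. Since $k<q$, we can fix $\delta_m$ so that $\min J_{\varphi_m,T_m}<0$.

Fix an integer $\bar m$. We choose $\lambda_{\bar m},\dots,\lambda_1\in[0,1]$, in this order, so that the sums $\nu_m:=\sum_{l=m}^{\bar m}\lambda_l\varphi_l$ satisfy
\begin{equation}\label{tie}
\min J_{\nu_m,T_m}=0,\quad\text{with a minimizer $u_m$ such that }\int_0^{T_m}|u_m|\ge\frac{\delta_m}3 .
\end{equation}
Suppose that $\nu_{m+1}$ has been defined, starting from $\nu_{\bar m+1}=0$. It vanishes along all trajectories on $[T_{m+1},T_m]$, so $\min J_{\nu_{m+1},T_m}=0$. The function
$$
\lambda\mapsto\min J_{\nu_{m+1}+\lambda\varphi_m,T_m}
$$
is continuous and nonincreasing. It is zero at $0$, and it is negative at $1$ because $\nu_{m+1}\le0$. Let $\lambda_m$ be its largest zero. For $\lambda>\lambda_m$, an optimal trajectory has negative cost and must enter $\{\varphi_m<0\}$. By \eqref{clock} its control satisfies $\int|u|\ge\delta_m/3$. This inequality passes to weak* limits, since controls are nonnegative. Letting $\lambda\downarrow\lambda_m$ and using \eqref{closed}, we get \eqref{tie}.

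The terms with $l<m$ do not affect the horizon $T_m$, so $\nu_m$ can be replaced by $\nu_1$ in \eqref{tie}. Let $\bar m\to\infty$ along a subsequence on which every $\lambda_m$ converges and every $u_m$ converges weakly*. We obtain $\nu=\sum_m\lambda_m\varphi_m\in\CC^k$, and by \eqref{closed} it satisfies \eqref{tie}, in place of $\nu_m$, for every $m$.

Since $\nu\le0$, extending a control by zero to a longer horizon does not increase its cost. Hence $J_{\nu,T}\ge0$ for $T\le T_1$. In case (1) this holds for all $T$, because $\nu=0$ for $t\ge T_1$. For such $T$, each $u_m$ with $T_m\le T$, extended by zero, has cost at most $0$ and is therefore optimal. These controls are nonzero and their supports shrink to $\{0\}$, so infinitely many of them are distinct.
\end{proof}

\subsection{Superposition of ties}
The remaining examples need smoother building blocks, which we assemble as follows. A \emph{fork} with horizon $T$ is a pair of costs $\varphi^0,\varphi^1$, both vanishing near $(0,x_0)$, together with a sequentially weakly* continuous real function $\Theta$ of the control on $[0,T]$. With $\varphi^\lambda:=(1-\lambda)\varphi^0+\lambda\varphi^1$, we require that
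\begin{itemize}
\item $\Theta\ne0$ at all minimizers of $J_{\varphi^\lambda,T}$, for every $\lambda\in[0,1]$;
\item $\Theta<0$ at all minimizers for $\lambda=0$, and $\Theta>0$ at all minimizers for $\lambda=1$.
\end{itemize}

\begin{lemma}\label{lfork}
Let $\mathcal A$ be a closed convex cone in $\CC^k$, with $2\le k\le\infty$. Suppose that every neighbourhood of $0$ in $\mathcal A$ contains forks with arbitrarily small horizon. Then some $\nu\in\mathcal A$ does not have property {\rm(U)}.
\end{lemma}

\begin{proof}
Consider one fork. By \eqref{closed} and compactness, there is a tolerance $\ep>0$ such that its sign conditions persist for $\varphi^\lambda+\phi$, whenever $\phi\in\CC^k$ and $\|\phi\|_\infty\le\ep$. Fix such a $\phi$. The set of $\lambda$ for which some minimizer has $\Theta\le0$ is closed and nonempty, and so is the set for which some minimizer has $\Theta\ge0$. These sets cover $[0,1]$, so they meet.

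Let $\|\cdot\|_m$ be increasing norms defining the topology of $\CC^k$. Choose recursively forks $(\varphi_m^0,\varphi_m^1,\Theta_m)$ in $\mathcal A$, with horizons $T_m\le2^{-m}$ and tolerances $\ep_m$, such that for all $\lambda\in[0,1]$
$$
\|\varphi_m^\lambda\|_m\le2^{-m},\qquad\|\varphi_m^\lambda\|_\infty\le2^{-m}\ep_l\quad\text{for }l<m .
$$
We also take $T_m$ so small that the costs $\varphi_l^\lambda$ with $l<m$ vanish along all trajectories on $[0,T_m]$.

For a sequence $(\lambda_m)\in[0,1]^{\N}$, the cost $\nu=\sum_m\varphi_m^{\lambda_m}$ belongs to $\mathcal A$ and depends continuously on the sequence. Let $Z_m$ be the set of sequences for which $J_{\nu,T_m}$ has a minimizer with $\Theta_m\le0$ and a minimizer with $\Theta_m\ge0$. It is closed by \eqref{closed}, and membership does not depend on $\lambda_1,\dots,\lambda_{m-1}$. By the first paragraph, for any $(\lambda_l)_{l>m}$ some choice of $\lambda_m$ gives a point of $Z_m$. Choosing coordinates in decreasing order, we see that finite intersections of the sets $Z_m$ are nonempty. By compactness, some sequence lies in all of them. For the corresponding $\nu$ and every $m$, the two minimizers are distinct, because $\Theta_m$ vanishes at no minimizer.
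\end{proof}

\subsection{Nondecreasing costs}

\begin{theorem}\label{th3}
Property {\rm(U)} fails
\begin{enumerate}
\item for some nondecreasing $\nu\in\CC^\infty$, if $q>3$;
\item for some nondecreasing time-independent $\nu=\nu(x_1)\in\CC^k$, if $2\le k<\infty$, $q>k+1$ and $\dot x_1^0(0)<0$.
\end{enumerate}
\end{theorem}

\begin{proof}
In both cases we apply Lemma \ref{lfork}, with $\varphi^0=0$. We write $y=x_1^0-x_1^u$.

(1) Fix $\tau\le T_0/2$, and let $T=\tau+\ell$ with $0<\ell\le\tau$. For small $\delta>0$, the control $u^\sharp=3\delta(c_0\tau)^{-1}1_{[0,\tau]}e_{i_*}$ gives $y\ge3\delta$ on $[\tau,T]$. We have $\int L(u^\sharp)=\Lambda\delta^q$, where $\Lambda>0$ is independent of $\ell$ and $\delta$. Let $\chi\ge0$ be smooth, supported in $(\tau,T)$, with integral $1$. Put
$$
\varphi^1(t,x):=\Lambda\delta^{q-3}\chi(t)\big(x_1-x_1^0(t)+\delta\big)^3,\qquad\Theta(u):=y(\tau)-\delta .
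$$
This cost is smooth and nondecreasing, and $J_{\varphi^1,T}(u^\sharp)\le-7\Lambda\delta^q$.

Let $u$ be optimal for $\lambda\varphi^1$, with $\lambda\in[0,1]$. Put $U:=\sup|u|$ and $\Omega:=\max_{[\tau,T]}|y-\delta|$. By \eqref{feedback} and Lemma \ref{lprice}, with constants independent of $\ell$, $\delta$ and $\lambda$,
\begin{equation}\label{UOm}
U^{q-1}\lesssim\delta^{q-3}\Omega^2 .
\end{equation}
Since $\Omega\le\delta+2U$ and $q-1>2$, it follows that $U\lesssim\delta$. Hence $|\dot y|\lesssim\delta$, and $|y-y(\tau)|\lesssim\ell\delta$ on $[\tau,T]$.

If $\Theta(u)=0$, then $\Omega\lesssim\ell\delta$, while $U\ge\delta/2$ by \eqref{push}. For small $\ell$ this contradicts \eqref{UOm}. If $\Theta(u)<0$ and $\ell$ is small, then $y\le2\delta$ on $[\tau,T]$. So $J_{\varphi^1,T}(u)\ge-\Lambda\delta^q$, which is impossible when $\lambda=1$. When $\lambda=0$ the only minimizer is $u=0$, and $\Theta(0)<0$. We thus have a fork. With $\tau$, $\ell$ and $\chi$ fixed, it tends to $0$ in $\CC^\infty$ as $\delta\to0$.

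(2) Take $T\le T_0$ so small that $\dot x_1^0<0$ on $[0,T]$. For any $\ep>0$ put
$$
\varphi^1(x):=-\ep\big[(x_1^0(T)-\delta-x_1)^+\big]^k,\qquad\Theta(u):=\int_0^T|u|-\frac\delta2 .
$$
This cost is nondecreasing, vanishes near $x_0$, and has norm $O(\ep)$ in $\CC^k$. If $\Theta(u)\le0$, then $y\le\delta$ by \eqref{push}, and $\varphi^1$ vanishes along the trajectory. So the only control with $\Theta\le0$ that can be optimal for some $\lambda\varphi^1$ is $u=0$.

It remains to see that $u=0$ is not optimal for $\varphi^1$ when $\delta$ is small. The control $u^\sharp$ above, with $\tau=T/2$, costs $O(\delta^q)$. It gives $x_1\le x_1^0(T)-2\delta$ on a final time interval of length $\gtrsim\delta$. Its gain is therefore $\gtrsim\ep\delta^{k+1}$, which prevails because $q>k+1$.
\end{proof}

\subsection{Linear costs and time-independent costs}
Without monotonicity the threshold stays at $2$, even for smooth costs of a very special form.

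\begin{theorem}\label{th2}
Let $q>2$. Property {\rm(U)} fails
\begin{enumerate}
\item for some $\nu\in\CC^\infty$ of the form $\nu=a(t)x_1$;
\item for some $\nu\in\CC^\infty$ of the form $\nu=\nu(x_1)$, provided that $\dot x_1^0(0)\ne0$.
\end{enumerate}
\end{theorem}

\begin{proof}
We treat both cases together, again by Lemma \ref{lfork}. The plan is to build an extremal whose price vanishes on an interval, where a small control is free up to second order, and whose second variation is negative.

Fix $T\le T_0$. In case (2) take it so small that $\dot x_1^0\neq0$ on $[0,T]$. Put $t_j:=jT/6$. A \emph{bump} in an open interval is a nonzero smooth nonnegative function with support in it. Constants may depend on $T$ and on the functions fixed below, but not on the parameters $\ep$ and $b$.

\emph{Step 1: costs with a prescribed price.}
For $a\in C^\infty([0,T])$, let $\EE a$ be the function $\eta$ given by \eqref{adj} with $u=0$ and $g=ae_1$. Since $\kappa_1(t)=e^{M_{11}t}$, equation \eqref{volterra} shows that $\EE$ is an isomorphism of $C^\infty([0,T])$ onto the space of smooth functions vanishing at $T$, with
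\begin{equation}\label{inverse}
\EE^{-1}\eta=-\dot h-M_{11}h,\qquad h(t)=\eta(t)-\int_t^TP(t,\tau)\eta(\tau)\,d\tau .
\end{equation}
For both $\EE$ and $\EE^{-1}$, the output on $[t,T]$ depends only on the input on $[t,T]$. If $a$ is a bump in $(t_j,t_{j+1})$, then Lemma \ref{lprice} shows that $\EE a$ is nonnegative, positive on $[0,t_j]$, and zero on $[t_{j+1},T]$.

To each smooth $a$ vanishing near $0$ we attach a cost $\varphi_a\in\CC^\infty$ of the required form, vanishing near $(0,x_0)$, with $\nabla_x\varphi_a(t,x^0(t))=a(t)e_1$ on $[0,T]$. In case (1) it is $a(t)x_1$. In case (2) it is given by $\varphi_a(x_1^0(t))=\int_0^ta\,\dot x_1^0$, and it is zero on the other side of $x_{01}$. Beyond $T$, respectively beyond $x_1^0(T)$, we extend it smoothly. If $a=0$ on $[t_5,T]$, we use the extension with $\partial_{x_1}\varphi_a=0$. On such functions the map $a\mapsto\varphi_a$ is linear and continuous.

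\emph{Step 2: a profile with negative second variation.}
Let $v$ be $e_{i_*}$ times a bump in $(t_2,t_3)$. Let $(\hat s,\hat x,\hat r)$ be the derivative of $z^{\delta v}$ at $\delta=0$. It is smooth and vanishes on $[0,t_2]$. By \eqref{push} we have $\hat x_1\le0$ everywhere, and $\hat x_1<0<\hat s$ on $[t_3,T]$. For $j\ge2$ the component $\hat x_j$ solves $\frac{d}{dt}\hat x_j=(M\hat x)_j$. By \eqref{standing} and induction, all $\hat x_j$ are nonpositive, and negative on $(t_3,T]$.

Put $\iota=0$ in case (1) and $\iota=1$ in case (2), and consider the linear functional
$$
Q(\eta):=\int_{t_2}^T\eta\,\hat s\;\bb\cdot\hat x\,dt+\iota\int_{t_2}^T\frac{(\EE^{-1}\eta)'}{2\dot x_1^0}\,\hat x_1^2\,dt ,
$$
where the second integral is omitted in case (1). There is a smooth $\eta^\flat$, vanishing on $[0,t_5]$ and at $T$, with $Q(\eta^\flat)<0$. In case (1) any bump in $(t_5,T)$ will do. In case (2) take $\eta^\flat(t)=\pm\ell f((T-t)/\ell)$, where $f$ is smooth, $f(0)=0$, $f'(0)=1$ and $f=0$ on $[1,\infty)$. By \eqref{inverse}, the function $\EE^{-1}\eta^\flat$ equals $\pm1$ at $T$ and has $L^1$ norm $O(\ell)$. An integration by parts gives
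$$
Q(\eta^\flat)=\pm\frac{\hat x_1(T)^2}{2\dot x_1^0(T)}+O(\ell),
$$
which is negative for a suitable sign and small $\ell$.

Let $\omega$ be smooth, zero on $[0,t_3]$, positive on $(t_3,T)$, with a simple zero at $T$. The quotient $\eta^\flat/\omega$ is smooth on $[t_5,T]$. By Sard's theorem it has arbitrarily small regular values $\vartheta>0$ that differ from its value at $T$. For such a small $\vartheta$, the function $\hat\eta:=\eta^\flat-\vartheta\omega$ satisfies
\begin{equation}\label{profile}
\begin{gathered}
\hat\eta=0\text{ on }[0,t_3],\qquad\hat\eta<0\text{ on }(t_3,t_5],\qquad Q(\hat\eta)<0,\\
\text{all zeros of $\hat\eta$ in $[t_5,T]$ are simple.}
\end{gathered}
\end{equation}

\emph{Step 3: an exact extremal.}
Let $\chi_0$ be smooth, zero near $0$, and equal to $1$ on $[t_1,T]$. Put $\hat a:=\chi_0\EE^{-1}\hat\eta$, so that $\EE\hat a=\hat\eta$ on $[t_1,T]$. For small $\ep>0$, let $u^*$ minimize $J_{\ep\varphi_{\hat a},T}$ among the controls that vanish on $[0,t_4]$. Let $\eta^*$ be the price of $\ep\varphi_{\hat a}$ along $u^*$. Pontryagin's principle gives \eqref{feedback} on $[t_4,T]$.

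Since $\eta^*=O(\ep)$, we have $u^*\to0$ uniformly as $\ep\to0$. By \eqref{adj} it follows that $\eta^*/\ep\to\hat\eta$ in $C^1([t_4,T])$. For small $\ep$ we thus have $\eta^*<0$ on $[t_4,t_5]$, so $u^*=0$ on $[0,t_5]$. On this last interval the costate divided by $\ep$ solves a smooth linear equation that does not depend on $\ep$, with converging values at $t_5$. Therefore $\eta^*/\ep\to\EE\hat a$ in $C^\infty([0,t_5])$.

Let $\chi_1$ be smooth, with values in $[0,1]$ and support in $[0,t_5)$, and equal to $1$ on $[0,t_4]$. Then
$$
a_\ep:=\chi_0\,\EE^{-1}\big(\chi_1(\ep\,\EE\hat a-\eta^*)\big)
$$
vanishes near $0$ and on $[t_5,T]$, and it is $o(\ep)$ in $C^\infty([0,T])$. Take bumps $\chi_2$ in $(t_1,t_2)$ and $\chi_3$ in $(t_4,t_5)$. For $0\le b\le\ep$ define
$$
\nu_b:=\ep\varphi_{\hat a}+\varphi_{a_\ep-\ep\Lambda\chi_2-b\chi_3},
$$
where $\Lambda$ is a large constant. These costs are $O(\ep)$ in $\CC^\infty$.

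The trajectory of $u^*$ equals $z^0$ up to time $t_5$. After that time the second summand of $\nu_b$ has zero gradient along it; in case (2) this uses the strict monotonicity of $x_1^{u^*}$ for small $\ep$. The price of $\nu_b$ along $u^*$ is therefore
$$
\eta_b=\eta^*+\EE a_\ep-\ep\Lambda\,\EE\chi_2-b\,\EE\chi_3=O(\ep).
$$
On $[t_1,T]$ we have $\eta^*+\EE a_\ep=\chi_1\ep\hat\eta+(1-\chi_1)\eta^*$. On $[0,t_1]$ this sum is $O(\ep)$, and we fix $\Lambda$ so that it is at most $\ep\Lambda\,\EE\chi_2$ there. By \eqref{profile}, for some $c_1>0$,
\begin{equation}\label{etab}
\begin{aligned}
&\eta_b\le-c_1b\ \text{ on }[0,t_4],\qquad&&\eta_b\le-c_1\ep\ \text{ on }[t_4,t_5],\\
&\eta_b=\eta^*\ \text{ on }[t_5,T],&&\eta_0=0\ \text{ on }[t_2,t_3].
\end{aligned}
\end{equation}
In particular $u^*$ is an extremal for every $\nu_b$. Near each zero of $\hat\eta$ in $[t_5,T]$ we have $|\dot\eta^*|\gtrsim\ep$, and on the rest of $[t_4,T]$ we have $|\eta_b|\gtrsim\ep$. Since $\alpha<1$, this gives
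\begin{equation}\label{negpow}
\int_{t_4}^T|\eta_b|^{-\alpha}dt\lesssim\ep^{-\alpha}.
\end{equation}

\emph{Step 4: lower bounds.}
Write $J_b:=J_{\nu_b,T}$. For a control $u$ put
$$
W_1:=\int_0^{t_4}|u|,\qquad W_2:=\int_{t_4}^T|u-u^*| .
$$
We apply Lemma \ref{lgap} to the extremal $u^*$. By \eqref{est},
$$
\int_0^T\big(|D|+|\eta_bR|\big)\lesssim\ep(W_1^2+W_2^2).
$$
By \eqref{gap}, \eqref{etab}, \eqref{negpow} and the Cauchy--Schwarz inequality, $\int G\gtrsim bW_1+\ep^\alpha W_2^2$. For $b=\ep$ we also have $\int G\gtrsim\ep^\alpha W_1^2$. For small $\ep$ the terms of order $\ep^\alpha$ absorb those of order $\ep$. Hence $u^*$ is the only minimizer of $J_\ep$, and there are $c_2,c_3>0$ such that
\begin{equation}\label{barrier}
J_b(u)-J_b(u^*)\ge c_2bW_1-c_3\ep W_1^2\qquad\text{for }0\le b\le\ep .
\end{equation}

\emph{Step 5: conclusion.}
We use \eqref{identity} with $b=0$ and $\tu=u^*+\delta v$, which is admissible for small $\delta>0$. Both $u^*$ and $\eta_0$ vanish on the support of $v$. So $G=L(\delta v)$, and the second term of $R$ does not contribute. For fixed $\ep$ we get
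$$
J_0(u^*+\delta v)-J_0(u^*)=Q_\ep\delta^2+O(\delta^q+\delta^3),
$$
where
$$
Q_\ep=\int_{t_2}^T\Big(\eta_0\,\hat s^\ep\,(\bb-u^*)\cdot\hat x^\ep+\frac12\,\partial_{x_1}^2\nu_0(t,x^{u^*})\,(\hat x^\ep_1)^2\Big)dt
$$
and $(\hat s^\ep,\hat x^\ep,\hat r^\ep)$ is the derivative of $z^{u^*+\delta v}$ at $\delta=0$. As $\ep\to0$, this derivative tends uniformly to $(\hat s,\hat x,\hat r)$. Uniformly on $[t_2,T]$, we have $\eta_0/\ep\to\hat\eta$. The factor $\partial_{x_1}^2\nu_0/\ep$ is zero in case (1), and tends uniformly to $(\EE^{-1}\hat\eta)'/\dot x_1^0$ in case (2). Hence $Q_\ep/\ep\to Q(\hat\eta)<0$.

Fix any sufficiently small $\ep$. Since $q>2$, the control $u^*$ does not minimize $J_0$. By continuity it does not minimize $J_{b_*}$ for some $b_*\in(0,\ep)$. Put
$$
\varphi^0:=\nu_\ep,\qquad\varphi^1:=\nu_{b_*},\qquad\Theta(u):=W_1-\frac{c_2b_*}{2c_3\ep}.
$$
The costs $\varphi^\lambda$ are the $\nu_b$ with $b_*\le b\le\ep$. For these values of $b$, inequality \eqref{barrier} gives $J_b(u)\ge J_b(u^*)$ when $\Theta(u)\le0$, with strict inequality when $\Theta(u)=0$. So $\Theta$ vanishes at no minimizer, and it is positive at the minimizers of $J_{b_*}$. It is negative at $u^*$, the only minimizer of $J_\ep$. This is a fork of size $O(\ep)$, and Lemma \ref{lfork} applies.
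\end{proof}

\section{Conclusions and perspectives}

The results of the last two sections match, and together they give the table in the introduction.

\begin{corollary}
Assume \eqref{standing}, and let $2\le k\le\infty$.
\begin{enumerate}
\item All costs in $\CC^k$ have property {\rm(U)} if and only if $q\le2$. The same is true for the convex costs, for the linear costs and, if $\dot x_1^0(0)\ne0$, for the time-independent costs.
\item All nondecreasing costs in $\CC^k$ have property {\rm(U)} if and only if $q\le\min\{k,3\}$. Those that are also convex have it for every $q>1$.
\item In the SIR model with $\bb s_0\ne\gamma$, all time-independent nondecreasing costs in $\CC^k$ have property {\rm(U)} if and only if $\bb s_0>\gamma$ or $q\le k+1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Statement (1) follows from Theorems \ref{thuni} and \ref{th2}. Statement (2) follows from Theorems \ref{thuni}, \ref{thall}(1) and \ref{th3}(1). Statement (3) follows from Theorems \ref{thsir} and \ref{th3}(2).
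\end{proof}

The interval $(1,2]$ of \cite{F} is thus the best possible under the hypotheses made there. On the other hand, for the convex nondecreasing health costs that are common in applications, any superlinear power of the controls gives uniqueness on short horizons.

Some questions remain. Our counterexamples superpose infinitely many scales near the initial point, and we do not know the thresholds for real analytic costs. For $C^\infty$ costs we have obtained nonuniqueness along a sequence of horizons, and not on every horizon. Finally, for time-independent nondecreasing costs, we have not determined the threshold when the SIR epidemic starts exactly at its peak, nor for models other than SIR.

\end{document}
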